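# A short proof of asymptotic optimality for distributed Bayesian estimators of arrival rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit two distributed estimators of Poisson arrival rates due to Coluccia and Notarstefano: an Empirical Bayes estimator and a cheaper ad-hoc one. Their main result gives the transient mean and variance of the ad-hoc estimator and states that, in large networks, the two estimators have the same limiting moments. The original argument uses the Cramér–Rao bound, asymptotic likelihood theory and truncated Taylor expansions. We obtain the limits for both estimators at once, from one deterministic inequality and the expansion of a square. The limits are exact, come with a rate, and hold at every node. The transient formulas follow from an algebraic identity, which also bounds their remainders and corrects one misprinted coefficient.

**Index Terms.** Empirical Bayes, Gamma–Poisson model, distributed estimation, push-sum.

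## I. Introduction

A monitor that has collected few samples of an arrival process estimates its rate poorly. If the rates across a network share a prior, the monitor can do better by learning that prior from the other nodes. This is the Empirical Bayes principle of Robbins [3].

Coluccia and Notarstefano [1], [2] developed this idea for a Gamma prior with unknown scale; see [4] for subsequent work on spatial fields. They estimate the scale either by maximum likelihood (ML) or by a pooled average computed with the push-sum protocol [5], [6]. Their main result is [1, Theorem IV.8], on the pooled or *ad-hoc* estimator. Its optimality interpretation rests on [1, Theorem IV.2], which gives the same limits for the ML-based estimator. We know of no other proof of these two theorems.

Several standard ideas enter our argument. The Gamma–Poisson posterior mean is a credibility formula [7], and such formulas with estimated parameters are studied in [8]. Comparing a plug-in rule in mean square with the rule that knows the prior is the usual regret analysis. It appears in [9] for nonparametric Poisson mixtures and, closer to our use, in [10] for leave-one-out Gaussian shrinkage. Likelihood inference for negative binomial regression is treated in [11], and locating an estimator through a monotone estimating equation is classical [12, Lemma 5.10].

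This note makes two contributions. The first is a short proof of the limits. We observe that a suitably rescaled score has slope at most $-1$ for every data set. The ML error is therefore dominated by an average of independent centered variables, exactly as the error of the pooled average is. A single second-moment computation then handles both estimators. It does not need the assumption of [1] that the node under study contributes no data.

The second is a proof of the transient formulas with explicit remainders. One coefficient in [1, Theorem IV.8] disagrees with its derivation in [1, Appendix E] and is incorrect in general. We prove the theorem with the correct coefficient.

Sections II and III recall the model and the estimators. Section IV states the results, and Section V illustrates the correction. The results of Section IV are proved in the Appendix, without using any lemma of [1].

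## II. Network and measurement model

There are $N$ *active* nodes $1,\dots,N$, whose data are pooled. A *passive* node $0$ only reads the estimate of an active neighbor; it is the special agent analyzed in [1].

Node $k$ has a rate $\lambda_k\sim\mathrm{Gamma}(a,b)$, with known shape $a>0$ and unknown scale $b>0$. Given $\lambda_k$, it observes $n_k\in\{1,\dots,n_{\max}\}$ independent $\mathrm{Poisson}(\lambda_k)$ counts, with sum $\sigma_k$. Distinct nodes are independent, and the $n_k$ are deterministic. We write $n=\sum_k n_k$ and $\sigma=\sum_k\sigma_k$. All sums and products over nodes run from $1$ to $N$.

The centered counts $e_k=\sigma_k-abn_k$ have moments of all orders. Conditioning on $\lambda_k$ gives

$$
\mathrm E[e_k]=0,\qquad v_k:=\mathrm E[e_k^2]=abn_k(1+bn_k)\le \bar v:=abn_{\max}(1+bn_{\max}). \tag{1}
$$

At time $t$ the active nodes communicate over a directed graph $G(t)$, using a deterministic column stochastic matrix $W(t)=[w_{ik}(t)]$.

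**Assumption II.1.** There are $\alpha\in(0,1)$ and an integer $Q\ge1$ such that:

1. $w_{ik}(t)\ge\alpha$ if $k=i$ or $k$ sends to $i$ in $G(t)$, and $w_{ik}(t)=0$ otherwise;
2. the union of $G(qQ),\dots,G((q+1)Q-1)$ is strongly connected for every integer $q\ge0$.

## III. The two distributed estimators

### A. Plug-in rules

Fix a node $j\in\{0,\dots,N\}$ and put

$$
Y=a+\sigma_j,\qquad g(x)=\frac{x}{1+n_jx}\quad(x\ge0).
$$

The posterior of $\lambda_j$ given all the data has density proportional to $\lambda^{Y-1}e^{-\lambda/g(b)}$, so it is $\mathrm{Gamma}(Y,g(b))$. If $b$ were known, the minimum mean square error estimator would be

$$
\lambda_j^\star=g(b)\,Y .
$$

Integrating out the rates shows that the likelihood of a candidate scale $x$ is proportional to

$$
L(x)=\prod_k x^{\sigma_k}(1+n_kx)^{-(a+\sigma_k)} .
$$

We extend $L$ continuously to $x=0$, which covers the case $\sigma=0$. Let $\hat b^{\rm ML}$ be its maximizer on $[0,\infty)$ (see Lemma IV.1), and let $\hat b^{\rm hom}=\sigma/(an)$. The steady-state estimators of [1] are

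$$
\hat\lambda_j^{\rm EB}=g(\hat b^{\rm ML})\,Y,\qquad \hat\lambda_j^{\text{ad-hoc}}=g(\hat b^{\rm hom})\,Y .
$$

Note that $g$ is 1-Lipschitz on $[0,\infty)$, because

$$
g(x)-g(y)=\frac{x-y}{(1+n_jx)(1+n_jy)}. \tag{2}
$$

### B. Distributed computation

As in [1], the Empirical Bayes estimator is analyzed only after the network has computed $\hat b^{\rm ML}$. The ad-hoc estimator runs the recursions

$$
s(t+1)=W(t)s(t),\qquad \eta(t+1)=W(t)\eta(t),
$$

from $s_k(0)=\sigma_k$ and $\eta_k(0)=n_k$. Let $\phi_{ik}(t)$ be the entries of $W(t-1)\cdots W(0)$, read as the identity for $t=0$. Node $i$ holds

$$
\hat b_i^{\rm hom}(t)=\frac{s_i(t)}{a\,\eta_i(t)}=\frac{\sum_k\phi_{ik}(t)\sigma_k}{a\sum_k\phi_{ik}(t)n_k}. \tag{3}
$$

Node $j$ outputs $\hat\lambda_j^{\text{ad-hoc}}(t)=g(\hat b_i^{\rm hom}(t))\,Y$. Here $i=j$ if $j$ is active, and $i$ is a prescribed neighbor if $j=0$.

The next fact is well known [5], [6]. It only justifies the term "steady state" and is not used later. We include the classical contraction argument (see [13]) for completeness.

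**Proposition III.1.** *Under Assumption II.1, $\hat\lambda_j^{\text{ad-hoc}}(t)\to\hat\lambda_j^{\text{ad-hoc}}$ exponentially fast as $t\to\infty$, both for every data set and in mean square given $\lambda_j$.*

*Proof.* Put $T=NQ$ and $\varepsilon=\alpha^T$. Mass started at any node remains positive wherever it has arrived, and it reaches a new node in each window of $Q$ steps until it has reached them all. Hence every entry of $P=W((q+1)T-1)\cdots W(qT)$ is at least $\varepsilon$. In particular $\eta_i(qT)\ge\varepsilon$, and so $\eta_i(t)\ge\varepsilon^2$ for all $t$.

The vector $z(t)=s(t)-a\hat b^{\rm hom}\eta(t)$ follows the same recursion, has zero sum, and satisfies $\|z(0)\|_1\le2\sigma$. On zero-sum vectors $P$ acts as $P-\varepsilon\mathbf 1\mathbf 1^{\top}$, a nonnegative matrix with column sums at most $1-\varepsilon$. No $W(t)$ increases the $\ell_1$ norm, so

$$
|\hat b_i^{\rm hom}(t)-\hat b^{\rm hom}|=\frac{|z_i(t)|}{a\,\eta_i(t)}\le\frac{2\sigma}{a\varepsilon^2}(1-\varepsilon)^{\lfloor t/T\rfloor}.
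$$

The claim follows from (2) and $\mathrm E[\sigma^2Y^2\mid\lambda_j]<\infty$. ∎

## IV. Performance analysis

The following inequality replaces all use of likelihood asymptotics.

**Lemma IV.1.** *The function $L$ has a unique maximizer on $[0,\infty)$. For either $\hat b=\hat b^{\rm ML}$ or $\hat b=\hat b^{\rm hom}$, there are deterministic $c_1,\dots,c_N\in(0,1]$ such that, for every data set,*

$$
|\hat b-b|\le\frac1{aN}\Big|\sum_k c_ke_k\Big|. \tag{4}
$$

See Appendix A for the proof.

### A. Steady-state analysis of both estimators

Define

$$
C(\lambda_j)=a^{-2}\,\mathrm E\big[Y^2(\bar v+e_j^2)\mid\lambda_j\big].
$$

This is a polynomial in $\lambda_j$ whose coefficients depend only on $a$, $b$, $n_j$ and $n_{\max}$. These four parameters are held fixed as $N$ grows.

**Theorem IV.2.** *Let $j$ be any node, active or passive, and let $\hat\lambda_j$ be either $\hat\lambda_j^{\rm EB}$ or $\hat\lambda_j^{\text{ad-hoc}}$. For every $N\ge1$,*

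$$
\mathrm E\big[(\hat\lambda_j-\lambda_j^\star)^2\mid\lambda_j\big]\le\frac{C(\lambda_j)}{N}. \tag{5}
$$

*Consequently, as $N\to\infty$,*

$$
\mathrm E[\hat\lambda_j\mid\lambda_j]\to\frac{b}{1+n_jb}(a+n_j\lambda_j),\qquad
\mathrm{VAR}[\hat\lambda_j\mid\lambda_j]\to\Big(\frac{b}{1+n_jb}\Big)^2n_j\lambda_j, \tag{6}
$$

*with errors $O(N^{-1/2})$ for each fixed $\lambda_j$.*

See Appendix B for the proof. The case $j=0$ gives [1, Theorem IV.2] and the asymptotic part of [1, Theorem IV.8], without their qualifiers "to second order" and "to first order".

**Remark IV.3 (Optimality).** Since $\lambda_j^\star$ is the posterior mean, $\lambda_j-\lambda_j^\star$ is orthogonal to every square-integrable function of the data. Its second moment is $g(b)^2\mathrm E[Y]=ab^2/(1+n_jb)$. Thus (5) gives, for both estimators,

$$
0\le \mathrm E[(\hat\lambda_j-\lambda_j)^2]-\frac{ab^2}{1+n_jb}\le\frac{\mathrm E[C(\lambda_j)]}{N}.
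$$

Both therefore approach, at rate $1/N$, the smallest mean square error attainable with $b$ known.

### B. Transient analysis of the ad-hoc estimator

Here, as in [1], $j$ is the passive node, and it reads from node $i$. Put

$$
d=1+n_jb,\qquad
V=\frac ba\,\frac{\sum_k\phi_{ik}(t)^2\,n_k(1+bn_k)}{\big(\sum_k\phi_{ik}(t)n_k\big)^2}.
$$

Choose $\kappa\ge\sqrt3$ such that $\mathrm E[e_k^4]\le\kappa^2v_k^2$ for each of the $n_{\max}$ possible laws of $e_k$. This constant depends only on $a$, $b$ and $n_{\max}$.

**Theorem IV.4.** *For every $N\ge1$ and $t\ge0$, the estimate $\hat b_i^{\rm hom}(t)$ has mean $b$ and variance $V$. Moreover, for $j=0$,*

$$
\mathrm E[\hat\lambda_j^{\text{ad-hoc}}(t)\mid\lambda_j]=(a+n_j\lambda_j)\Big[\frac bd-\frac{n_jV}{d^3}+r_1\Big], \tag{7}
$$

$$
\begin{aligned}
\mathrm{VAR}[\hat\lambda_j^{\text{ad-hoc}}(t)\mid\lambda_j]={}&\Big[\frac bd-\frac{n_jV}{d^3}+r_1\Big]^2n_j\lambda_j\\
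&+\Big[\frac V{d^4}+r_2\Big]\big[(a+n_j\lambda_j)^2+n_j\lambda_j\big],
\end{aligned} \tag{8}
$$

*where $r_1$ and $r_2$ are deterministic and satisfy*

$$
|r_1|\le\frac{\kappa n_j^2}{d^3}V^{3/2},\qquad |r_2|\le\frac{2\kappa n_j}{d^3}V^{3/2}. \tag{9}
$$

See Appendix C for the proof. Dropping $r_1$ and $r_2$ gives the second-order mean and first-order variance of [1, Theorem IV.8], subject to the following correction.

**Remark IV.5 (The variance coefficient).** Where (8) has $d^{-4}=g'(b)^2$, the statement in [1] prints $(2n_j/d^3)^2=g''(b)^2$. The derivation in [1, Appendix E] uses $g'(b)^2$. By (8) and (9), the true variance minus the printed expression equals

$$
\frac{d^2-4n_j^2}{d^6}\big[(a+n_j\lambda_j)^2+n_j\lambda_j\big]V+O(V^{3/2})\qquad(V\to0).
$$

The printed expression is therefore correct to first order in $V$ only when $1+n_jb=2n_j$.

## V. Numerical illustration

The simulations in [1] use $a=10$ and $b=1$. For a node with one sample, the case considered in their large-network experiment, both coefficients equal $1/16$. That experiment is thus unaffected by the misprint.

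Keep these values of $a$ and $b$, and take $n_j=n_{\max}=2$. Let $N=2000$ active nodes have one sample each, with all weights equal to $1/N$. Then $V=10^{-4}$ for $t\ge1$. The negative binomial count $\sigma_k$ has kurtosis $3+6/a+1/v_k<4$, so we may take $\kappa=2$. By (9), the factor $V/d^4+r_2$ in (8) lies between $6.84\,V/729$ and $11.16\,V/729$. The corrected coefficient gives $9V/729$, whereas the printed one gives $16V/729$.

## VI. Conclusions

The two estimators of [1] have the same limit because both hyperparameter errors are dominated by an average of independent centered counts. This observation replaces the Cramér–Rao computation, the appeal to ML efficiency and the separate Taylor arguments for the limits. It also covers the nodes that take part in the computation. The transient formulas hold, with one coefficient corrected, up to remainders controlled by $V^{3/2}$ uniformly in the time, the graph and the network size.

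## Appendix

Write $\mathrm{SD}$ for standard deviation. For square-integrable $A$ and $B$, the Cauchy–Schwarz and triangle inequalities give

$$
\max\big\{|\mathrm E[A]-\mathrm E[B]|,\ |\mathrm{SD}[A]-\mathrm{SD}[B]|\big\}\le\sqrt{\mathrm E[(A-B)^2]}. \tag{10}
$$

### A. Proof of Lemma IV.1

For $\hat b^{\rm hom}$, (4) is an equality with $c_k=N/n$. For the ML estimator, define on $[0,\infty)$

$$
\psi(x)=\frac1{aN}\sum_k\frac{1+x}{1+n_kx}(\sigma_k-an_kx)
=\frac1{aN}\sum_k\frac{1+x}{1+n_kx}(a+\sigma_k)-(1+x).
$$

The first form shows that $\psi(x)=\frac{x(1+x)}{aN}(\log L)'(x)$ for $x>0$. The second shows that $\psi'\le-1$, since $(1+x)/(1+n_kx)$ is nonincreasing when $n_k\ge1$.

As $\psi(0)\ge0$, the function $\psi$ has exactly one zero. The likelihood strictly increases before this zero and strictly decreases after it, so the zero is the unique maximizer $\hat b^{\rm ML}$. Finally,

$$
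|\hat b^{\rm ML}-b|\le|\psi(\hat b^{\rm ML})-\psi(b)|=|\psi(b)|,
$$

which is (4) with $c_k=(1+b)/(1+n_kb)$. ∎

### B. Proof of Theorem IV.2

By (2) and (4),

$$
\mathrm E\big[(\hat\lambda_j-\lambda_j^\star)^2\mid\lambda_j\big]\le\frac1{a^2N^2}\sum_{k,h}c_kc_h\,\mathrm E[Y^2e_ke_h\mid\lambda_j].
$$

If $k\ne h$, one of the two indices, say $k$, differs from $j$. Then $e_k$ is centered and independent of $(\lambda_j,Y,e_h)$, so the term vanishes. Each of the $N$ diagonal terms is at most $a^2C(\lambda_j)$: this is immediate for $k=j$, and follows from independence and (1) for $k\ne j$. This proves (5).

Given $\lambda_j$, the variable $Y$ has mean $a+n_j\lambda_j$ and variance $n_j\lambda_j$. The limits in (6) are thus the conditional mean and variance of $\lambda_j^\star=g(b)Y$. Now (6) and its rate follow from (5) and (10), applied conditionally on $\lambda_j$. ∎

### C. Proof of Theorem IV.4

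By (3), the error $\Delta=\hat b_i^{\rm hom}(t)-b$ is the sum of the independent centered variables $X_k=\phi_{ik}(t)e_k/(a\eta_i(t))$. Hence $\mathrm E[\Delta]=0$, and $\mathrm E[\Delta^2]=V$ by (1). Also

$$
\mathrm E[\Delta^4]=\sum_k\mathrm E[X_k^4]+3\sum_{k\ne h}\mathrm E[X_k^2]\,\mathrm E[X_h^2]\le\kappa^2V^2,
$$

so $\mathrm E|\Delta|^3\le\kappa V^{3/2}$ by Cauchy–Schwarz.

Put $Z=g(b+\Delta)$ and $U=Z-b/d$. Identity (2) reads $(d+n_j\Delta)U=\Delta/d$. Since $d+n_j\Delta=1+n_j\hat b_i^{\rm hom}(t)\ge1$, we have $|U|\le|\Delta|/d$. Rearranging the identity and substituting it into itself gives

$$
U=\frac{\Delta}{d^2}-\frac{n_j}{d}\Delta U
=\frac{\Delta}{d^2}-\frac{n_j}{d^3}\Delta^2+\frac{n_j^2}{d^2}\Delta^2U .
$$

The second form yields

$$
\mathrm E[Z]=\frac bd-\frac{n_jV}{d^3}+r_1,\qquad |r_1|\le\frac{n_j^2}{d^3}\mathrm E|\Delta|^3\le\frac{\kappa n_j^2}{d^3}V^{3/2}.
$$

By the first form and (10), the numbers $\mathrm{SD}[U]$ and $\sqrt V/d^2$ differ by at most $\kappa n_jV/d^2$. Each is at most $\sqrt V/d$. The difference of their squares, $r_2=\mathrm{VAR}[Z]-V/d^4$, therefore satisfies (9).

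Since $j$ is passive, $Z$ is independent of $(Y,\lambda_j)$. As in [1], we conclude with the product formulas

$$
\begin{aligned}
\mathrm E[ZY\mid\lambda_j]&=\mathrm E[Z]\,\mathrm E[Y\mid\lambda_j],\\
\mathrm{VAR}[ZY\mid\lambda_j]&=\mathrm E[Z]^2\,\mathrm{VAR}[Y\mid\lambda_j]+\mathrm{VAR}[Z]\,\mathrm E[Y^2\mid\lambda_j],
\end{aligned}
$$

which are (7) and (8). ∎
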